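# Variability and skewness of decision times for drift-diffusion processes with collapsing thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a drift-diffusion process with constant drift, an unbiased starting point and constant thresholds, the error rate determines the coefficient of variation (CV) and the skewness of decision times (DTs). We ask whether these values are upper bounds when the thresholds collapse symmetrically in time. For the CV the answer is yes: at a given error rate, constant thresholds uniquely maximize the CV, and they maximize the expectation of every convex function of DT divided by its mean. For skewness the answer depends on the shape of the collapse. If the thresholds are concave, then correct DTs are at most as skewed as those of the constant-threshold model with the same error rate, in the strong sense that the quantile-quantile plot is concave. If they collapse linearly to zero, the same holds for errors. In contrast, linear collapse to a positive floor can make skewness arbitrarily large. These results give parameter-free tests of collapsing-threshold models and show that moment-based estimates of a constant non-decision time are too large when thresholds collapse.

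**Classification:** Decision theory

## 1 Introduction

This paper concerns the shape of the decision time (DT) distribution generated by the stochastic differential equation

$$dx=a\,dt+\sigma\,dW,\qquad x(0)=0,\qquad \tau=\inf\{t:\ |x(t)|\ge z(t)\}. \tag{1}$$

The variable $x$ is the net evidence in a two-alternative task, $a>0$ and $\sigma>0$ are constants, and $\tau$ is the DT. The response is correct if $x(\tau)>0$ and is an error otherwise. With constant $z$, Eqn. (1) is the pure drift-diffusion model (DDM). Thresholds that decrease, or collapse, model urgency and deadlines, and they are optimal in several decision problems [3, 6].

Srivastava, Holmes and Simen [14] computed the first three moments of DT for the pure DDM. For an unbiased starting point they proved that the CV decreases strictly from $\sqrt{2/3}$ as accuracy grows, and they proposed using the CV and skewness to estimate non-decision time. Their formulae give two curves, CV and skewness against error rate, that contain no free parameters. We ask: *does every collapsing-threshold model lie below these curves?*

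Reduced skew is commonly treated as a signature of collapse, on the basis of computations with parametric thresholds [8]. Rigorous results for general thresholds concern the accuracy of responses made at a given time [6] and the identification and testing of the model [5]. Hazard rates for curved thresholds have been compared with those for their tangents [12]. For constant thresholds, DT is known to decrease stochastically with drift [4, 7]. We know of no earlier theorem that bounds the CV or skewness over a nonparametric class of collapsing thresholds.

We show that the CV curve is an upper bound for every collapse (§3). The skewness curve is an upper bound for correct responses when the collapse is concave, but no bound holds in general (§4). As a first step we strengthen the monotonicity result of [14] to an ordering of entire distributions (§2). Non-decision time is treated in §5, and the proofs appear in the Appendices.

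### Notation and units

A *collapsing threshold* is a nonincreasing, right-continuous function $z\ge0$ with $z(0)>0$; constants are included. It is *concave* if it is concave on the interval where it is positive. Examples include linear collapse to zero, accelerating collapse, and either of these cut off by a deadline.

We write ER for the error rate, and $\tau_+$ and $\tau_-$ for DT conditioned on correct responses and errors. Two nondimensional parameters will be used:

$$k_z=\frac{az(0)}{\sigma^2},\qquad k_e=\frac12\log\frac{1-\mathrm{ER}}{\mathrm{ER}}. \tag{2}$$

They coincide for constant thresholds. In all proofs we rescale $x$ so that $\sigma=1$.

We compare positive random variables in two ways [13].

- *Lorenz order:* $X\le_L Y$ if $\mathbb E[\phi(X/\mathbb EX)]\le\mathbb E[\phi(Y/\mathbb EY)]$ for all convex $\phi$. This implies $\mathrm{CV}[X]\le \mathrm{CV}[Y]$.
- *Van Zwet's order:* $X\le_c Y$ if $X$ has the law of $Q(Y)$ for a nondecreasing concave $Q$. That is, the plot of the quantiles of $X$ against those of $Y$ is concave.

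The order $\le_c$ is unaffected by shifts and changes of scale, and it implies $\le_L$ [13, §4.B]. It also implies that the skewness of $X$, and each higher standardized odd central moment, is at most that of $Y$ [15, Theorem 2.2.1].

## 2 The constant-threshold DDM

Let $T_k$ denote the DT for $z=\sigma=1$ and $a=k\ge0$. Every pure DDM with $k_z=k$ has DT distributed as a multiple of $T_k$. From [14], the CV and skewness of $T_k$ are

$$F(k)=\frac{v(k)^{1/2}}{k\tanh k},\qquad G(k)=\frac{3v(k)-2k^3\tanh k\,\operatorname{sech}^2k}{v(k)^{3/2}}, \tag{3}$$

where $v(k)=k\tanh k-k^2\operatorname{sech}^2k$. Their limits at $k=0$ are $\sqrt{2/3}$ and $\sqrt{96/25}$, and both tend to zero as $k\to\infty$. The function $F$ is strictly decreasing [14, Proposition 5.1 and Appendix D].

**Proposition 2.1.** *Accuracy orders the shapes of the unbiased pure DDM.* If $k'\ge k\ge0$, then $T_{k'}\le_c T_k$. In particular, $T_{k'}\le_L T_k$, and $G$ is nonincreasing.

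The proof is in Appendix B. Quantile-quantile plots of diffusion models are known to be nearly linear [11]. For the unbiased pure DDM, the proposition says that the direction of their curvature depends only on which condition is more accurate.

## 3 Collapsing thresholds: Unconditional variability of decision time

Let $\mathbb E^0$ denote expectation for $a=0$, and take $\sigma=1$. Girsanov's theorem and symmetry give

$$\mathbb E\big[\phi(\tau,|x(\tau)|);\ \pm x(\tau)>0\big]=\tfrac12\,\mathbb E^0\big[\phi(\tau,|x(\tau)|)\,e^{\pm a|x(\tau)|-a^2\tau/2}\big]. \tag{4}$$

Thus, given $\tau$ and $Y=a|x(\tau)|$, the odds of a correct response are $e^{2Y}$. Together with Wald's identity $\mathbb E[x(\tau)]=a\mathbb E[\tau]$, this yields (cf. [5, 6])

$$\tanh k_e=1-2\,\mathrm{ER}=\mathbb E[\tanh Y],\qquad a^2\,\mathbb E[\tau]=\mathbb E[Y\tanh Y]. \tag{5}$$

In particular $0<k_e\le k_z$.

**Proposition 3.1.** *Constant thresholds maximize variability.* For Eqn. (1) with any collapsing threshold, $\tau\le_L T_{k_e}$. Consequently

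$$\mathrm{CV}[\tau]\le F(k_e)<\sqrt{2/3}. \tag{6}$$

The first inequality is an equality if and only if $z$ is constant.

The proof, given in Appendix C, shows that the survival function of $\tau$ crosses that of any constant-threshold model with the same drift at most once.

## 4 Collapsing thresholds: Conditional skewness of decision time

Under collapse, correct and error DTs generally have different laws, so we treat them separately.

### 4.1 Linear thresholds

**Proposition 4.1.** *Skewness under linear collapse.* Let $z(t)=\max\{z_0-bt,0\}$ with $b\ge0$. Then $\tau_+\le_c T_k$ for $0\le k\le(a+b)z_0/\sigma^2$, and $\tau_-\le_c T_{k_e}$. In particular, both conditional skewnesses are at most $G(k_e)$.

See Appendix B for the proof.

### 4.2 Concave thresholds

Our main result on skewness requires no formula for the DT density.

**Proposition 4.2.** *Skewness under concave collapse.* For Eqn. (1) with any concave collapsing threshold, $\tau_+\le_c T_k$ for $0\le k\le k_z$. Consequently

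$$\mathrm{Skew}[\tau_+]\le G(k_z)\le G(k_e)\le\sqrt{96/25},\qquad \mathrm{CV}[\tau_+]\le F(k_z)\le F(k_e). \tag{7}$$

Constant thresholds attain $G(k_e)$ and $F(k_e)$, so these bounds are sharp at every error rate. The proof, in Appendix D, compares the process with one that starts after a suitable delay and is stopped at a tangent to $z$. The ordering for errors in Proposition 4.1 does not extend to all concave thresholds; see the end of Appendix B.

### 4.3 Thresholds with a floor

Concavity cannot be dropped from Proposition 4.2.

**Proposition 4.3.** *Collapse can increase skewness without bound.* Let $\sigma=1$ and $z(t)=\max\{N(1-t),\epsilon\}$. Let $N\to\infty$ and then $\epsilon\to0^+$. The skewnesses of $\tau$, $\tau_+$ and $\tau_-$ tend to $+\infty$, while $\mathrm{ER}\to\Phi(-a)$, where $\Phi$ is the standard normal distribution function.

The proof is in Appendix E. Almost all trials end together during the collapse, and the few that outlast it form a right tail. The limit $\Phi(-a)$ can be any number in $(0,\frac12)$.

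## 5 Effect of non-decision time

Let $\mathrm{RT}=\tau+T_{\rm nd}$ be the response time. If $T_{\rm nd}$ is constant, Eqn. (6) is equivalent to

$$T_{\rm nd}\le\mathbb E[\mathrm{RT}]-\frac{\sqrt{\mathrm{Var}[\mathrm{RT}]}}{F(k_e)}. \tag{8}$$

The right side is the EZ-diffusion estimate of $T_{\rm nd}$ [16], evaluated at the population moments of all responses. The low-accuracy heuristic of [14] replaces $F(k_e)$ by $\sqrt{2/3}$ and is larger still. Within model (1), both therefore overestimate $T_{\rm nd}$ under every nonconstant collapse. If $T_{\rm nd}$ is measured independently, strict inequality in (8) distinguishes collapse from constant thresholds.

Now let $T_{\rm nd}$ be independent of $x$ and symmetrically distributed with finite third moment, for example uniform. Adding it preserves the third central moment and does not decrease the variance. Since $G\ge0$, every concave collapse satisfies

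$$\mathrm{Skew}[\mathrm{RT}\mid\text{correct}]\le G(k_e). \tag{9}$$

This inequality involves only observable quantities. Its right side is about $1.92$ at an error rate of 10% and $1.78$ at 1%.

## 6 Conclusion

The CV and skewness curves of [14] are extremal for large classes of collapsing thresholds, as Table 1 shows. At a given error rate, collapse always reduces the CV, whereas its effect on skewness depends on the shape of the threshold.

| Threshold | CV of all DTs | Skewness of correct DTs |
|---|---|---|
| Constant [14] | $=F(k_e)$ | $=G(k_e)$ |
| Linear collapse to zero | $<F(k_e)$ | $\le G(k_e)$, also for errors |
| Concave, nonconstant | $<F(k_e)$ | $\le G(k_e)$ |
| Arbitrary nonconstant collapse | $<F(k_e)$ | unbounded |

*Table 1: Results for constant drift and an unbiased starting point.*

We have not determined whether Proposition 4.2 holds for the unconditional DT. Biased starting points and trial-to-trial variability are outside our results; either can raise the CV above $\sqrt{2/3}$ even with constant thresholds [14].

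## References

1. T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Ann. Math. Statist.* 31:165–197, 1960.
2. P. Biane, J. Pitman and M. Yor. Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* 38:435–465, 2001.
3. J. Drugowitsch, R. Moreno-Bote, A. K. Churchland, M. N. Shadlen and A. Pouget. The cost of accumulating evidence in perceptual decision making. *J. Neurosci.* 32:3612–3628, 2012.
4. S. Evans, E. A. Peköz and R. Righter. Increasing gambler's ruin duration and Brownian motion exit times. arXiv:2301.08328.
5. D. Fudenberg, W. Newey, P. Strack and T. Strzalecki. Testing the drift-diffusion model. arXiv:1908.05824.
6. D. Fudenberg, P. Strack and T. Strzalecki. Speed, accuracy, and the optimal timing of choices. *Amer. Econ. Rev.* 108:3651–3684, 2018.
7. X. Geng and G. Markowsky. Stochastic domination of exit times for random walks and Brownian motion with drift. arXiv:2408.00277.
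8. G. E. Hawkins, B. U. Forstmann, E.-J. Wagenmakers, R. Ratcliff and S. D. Brown. Revisiting the evidence for collapsing boundaries and urgency signals in perceptual decision-making. *J. Neurosci.* 35:2476–2484, 2015.
9. S. Karlin. Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* 111:33–107, 1964.
10. H. R. Lerche. *Boundary Crossing of Brownian Motion.* Springer, 1986.
11. R. Ratcliff and G. McKoon. The diffusion decision model: theory and data for two-choice decision tasks. *Neural Comput.* 20:873–922, 2008.
12. G. O. Roberts and C. F. Shortland. The hazard rate tangent approximation for boundary hitting times. *Ann. Appl. Probab.* 5:446–460, 1995.
13. M. Shaked and J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.
14. V. Srivastava, P. Holmes and P. Simen. Explicit moments of decision times for single- and double-threshold drift-diffusion processes. *J. Math. Psych.* 75:96–109, 2016. arXiv:1601.06420.
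15. W. R. van Zwet. *Convex Transformations of Random Variables.* Mathematisch Centrum, 1964.
16. E.-J. Wagenmakers, H. L. J. van der Maas and R. P. P. P. Grasman. An EZ-diffusion model for response time and accuracy. *Psychon. Bull. Rev.* 14:3–22, 2007.
17. A. Wald and J. Wolfowitz. Optimum character of the sequential probability ratio test. *Ann. Math. Statist.* 19:326–339, 1948.

# Appendices

## A The constant-threshold density

Let $p_k$ and $P_k$ be the density and distribution function of $T_k$. By (4), $p_k(t)=\cosh(k)e^{-k^2t/2}p_0(t)$. Applying Jacobi's identity

$$\sum_{n\ge0}(-1)^n(2n+1)w^{n(n+1)/2}=\prod_{n\ge1}(1-w^n)^3$$

to the two classical series for $p_0$ [2] gives

$$p_0(t)=\frac\pi2e^{-\pi^2t/8}\prod_{n\ge1}(1-e^{-n\pi^2t})^3=t^{-3/2}\Theta(1/t),\qquad \Theta(u)=\sqrt{\frac2\pi}\,e^{-u/2}\prod_{n\ge1}(1-e^{-4nu})^3.$$

Let $m_n\le n^2$ be the sum of the divisors of $n$, and define

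$$\psi=\log p_0,\qquad K=-\psi'',\qquad H(u)=\psi'(1/u),\qquad L(t)=12\sum_{n\ge1} m_ne^{-4n/t}.$$

Logarithmic differentiation gives $(\log\Theta)'(u)=-\frac12+L(1/u)$ and

$$\psi'(t)=-\frac{\pi^2}8+3\pi^2\sum_{n\ge1} m_ne^{-n\pi^2t}=\frac1{2t^2}-\frac3{2t}-\frac{L(t)}{t^2}. \tag{10}$$

**Lemma A.1.** On $(0,\infty)$:

(a) $K>0$, $K'<0$ and $K''>0$;

(b) $L$, $L'$, $L''$ and $L'''$ are positive;

(c) $H$ is increasing and convex;

(d) $|K'|/K^{3/2}$ is increasing.

*Proof.* Part (a) follows from $K=3\pi^4\sum nm_ne^{-n\pi^2t}$.

For (b), the definition of $L$ and Eqn. (10) give, respectively,

$$L'''=\frac{12}{t^3}\sum m_n\,y(y^2-6y+6)e^{-y}\Big|_{y=4n/t}=3\pi^4\sum nm_n(y^2-6y+6)e^{-y}\Big|_{y=n\pi^2t}.$$

The quadratic is positive for $y>3+\sqrt3$, and $3+\sqrt3<\pi^2/2<8$. So all terms of the first sum are positive if $t\le\frac12$, and all terms of the second are positive if $t\ge\frac12$. Since $L$, $L'$ and $L''$ vanish at $0^+$, (b) follows.

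With $u=1/t$ we have $H'(u)=t^2K(t)>0$. It remains to prove that $t^2K$ decreases and that $2KK''<3K'^2$.

Suppose $t\ge\frac12$, so that $w=e^{-\pi^2t}<0.01$. The series for $K$ gives $|K'|\ge\pi^2K$, and hence $(t^2K)'\le tK(2-\pi^2t)<0$. It also gives $K\ge3\pi^4w$, so

$$K''\le\pi^4K\sum n^5w^{n-1}<1.35\,\pi^4K.$$

Therefore $2KK''<3K'^2$.

Suppose $t\le\frac12$, and put $y=4nu\ge8n$. From (10),

$$\begin{aligned}H'/u&=1-\frac3{2u}+12\sum m_n(y-2)e^{-y},\\ H''&=1-12\sum m_n(y^2-4y+2)e^{-y},\\ uH'''&=12\sum m_n\,y(y^2-6y+6)e^{-y}.\end{aligned}$$

Each summand is positive and decreasing for $y\ge8$. Setting $y=8n$ bounds the three sums, including the factor 12, by $0.03$, $0.14$ and $0.73$. Thus $H''>0.86$, and $2H'H'''<1.51<3H''^2$. The chain rule gives

$$3K'^2-2KK''=u^8(3H''^2-2H'H'''),$$

which completes the proof. $\square$

## B Proofs of Propositions 2.1 and 4.1

Suppose $X$ has a continuous distribution function $P$ that increases strictly from 0 to 1 on $(0,t_*)$, where $t_*\le\infty$. Then $X\le_cT_k$ if and only if $\Lambda=P_k^{-1}\circ P$ is convex on $(0,t_*)$.

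**Lemma B.1.** Let $p=P'$ be a probability density that is positive and smooth on $(0,t_*)$ and zero elsewhere. Let $V=\log(p/p_k)$. If $0\le V(0^+)<\infty$, $V''\le0$ and $V'''\le0$, then $\Lambda$ is convex.

*Proof.* By concavity, once $V$ becomes negative it stays negative. Hence $P\ge P_k$, that is, $\Lambda(t)\ge t$.

Fix $t_0\in(0,t_*)$ and put $c=\Lambda'(t_0)=p(t_0)/p_k(\Lambda(t_0))$. We first show that $c\ge1$. Let $\delta=\Lambda(t_0)-t_0\ge0$. The function $\log[p(t)/p_k(t+\delta)]$ has second derivative $V''-K(t)+K(t+\delta)\le0$. If it were negative at $t_0$, it would be negative throughout $(0,t_0)$ or throughout $(t_0,t_*)$. Integrating over that interval would contradict $P(t_0)=P_k(t_0+\delta)$. So $c\ge1$.

Now let $s(t)=\Lambda(t_0)+c(t-t_0)$, and define

$$D(t)=\log\frac{p(t)}{c\,p_k(s(t))}\quad\text{on}\quad I=\{t\in(0,t_*):s(t)>0\}.$$

Then $D(t_0)=0$ and $D'(t_0)=\Lambda''(t_0)/c$. Also

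$$D''=c^2K(s)-K(t)+V'',\qquad D'''=-c^3|K'(s)|+|K'(t)|+V'''.$$

We claim that $D'''\le0$ wherever $D''\ge0$. If $s\le t$, this follows from $c\ge1$ and Lemma A.1(a). If $s>t$, then $c^2K(s)\ge K(t)$ and Lemma A.1(d) give

$$c^3|K'(s)|=\frac{|K'(s)|}{K(s)^{3/2}}\,\big(c^2K(s)\big)^{3/2}\ge|K'(t)|.$$

This proves the claim. It follows that if $D''$ is positive at a point, it is positive at all earlier points of $I$.

Suppose that $D'(t_0)<0$. The densities $p(t)$ and $cp_k(s(t))$ have equal mass to the right of $t_0$, so $D$ cannot stay negative on $(t_0,t_*)$. Hence $D''>0$ somewhere in that interval. Thus $D$ is convex, and therefore positive, on $I\cap(0,t_0)$.

If $s(0)>0$, this is impossible because $p(0^+)=0$. If $s(0)\le0$, integration gives $P(t_0)>P_k(\Lambda(t_0))$, which is also impossible. So $\Lambda''(t_0)\ge0$. $\square$

For $p=p_{k'}$ with $k'\ge k$, the function $V$ is affine and $V(0^+)=\log(\cosh k'/\cosh k)\ge0$. This proves Proposition 2.1. Taking $V$ constant shows that

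$$P_k^{-1}\circ(\theta P_k)\ \text{ is increasing and convex on }\{\theta P_k<1\},\ \text{ for every }\theta\ge1. \tag{11}$$

**Linear thresholds.** Rescale space and time so that the threshold is $\ell(t)=1-bt$ for $t<t_*=1/b$, and put $s(t)=t/\ell(t)$. The DT density for such thresholds is classical [1, 10]; we derive the form that we need.

Let $w(x,t)$ be the density of Brownian motion started at 0 and killed at $\pm1$. For $0\le r<t_*$, direct differentiation shows that

$$\big(\ell(r)\ell(t)\big)^{-1/2}e^{bx^2/(2\ell(t))}\,w\big(x/\ell(t),\,s(t)-s(r)\big)$$

solves the heat equation. It vanishes at $x=\pm\ell(t)$ and tends to a unit mass at 0 as $t\downarrow r$. Computing its boundary flux and using (4), we find that the process started from 0 at time $r$ exits through $\pm\ell$ with sub-probability density

$$\tfrac12\,\ell(r)^{-1/2}\ell(t)^{-3/2}\,e^{(b/2\pm a)\ell(t)-a^2(t-r)/2}\,p_0\big(s(t)-s(r)\big). \tag{12}$$

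Take $r=0$, and let $A_+=1-\mathrm{ER}$ and $A_-=\mathrm{ER}$. Since $\ell^{-3/2}p_0(t/\ell)=t^{-3/2}\Theta(1/t-b)$, the function $V$ of Lemma B.1 for $\tau_\pm$ is

$$V_\pm(t)=\log\frac{e^{b\pm a}}{2A_\pm\cosh k}+\frac{k^2-(a\pm b)^2}{2}\,t-\int_0^bL\Big(\frac t{1-\beta t}\Big)d\beta. \tag{13}$$

The first three $t$-derivatives of $t/(1-\beta t)$ are nonnegative. By Lemma A.1(b), $V_\pm''\le0$ and $V_\pm'''\le0$. It remains to check that $V_\pm(0^+)\ge0$, for which we use $A_\pm=e^{\pm k_e}/(2\cosh k_e)$.

For correct responses, $k_e\le a+b$ and $k\le a+b$ give

$$A_+\le\frac{e^{a+b}}{2\cosh(a+b)}\le\frac{e^{a+b}}{2\cosh k},$$

as required.

For errors with $k=k_e$, we need $k_e\ge a-b$. This is clear if $a\le b$. If $a>b$, stop the martingale $e^{-2(a-b)(x(t)-bt)}$, which is bounded up to time $\tau$. Using $(a-b)(1-2b\tau)\le a(1-b\tau)$ and then (4), we obtain

$$\begin{aligned}1&=\mathrm{ER}\,e^{2(a-b)}+\mathbb E\big[e^{-2(a-b)(1-2b\tau)};x(\tau)>0\big]\\&\ge\mathrm{ER}\,e^{2(a-b)}+\mathbb E\big[e^{-2a\ell(\tau)};x(\tau)>0\big]=\mathrm{ER}\,\big(e^{2(a-b)}+1\big).\end{aligned}$$

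Thus $k_e\ge a-b$, and Proposition 4.1 follows. $\square$

*Remark.* Suppose $z=1$ until a finite deadline and $z=0$ afterwards. Then $k_e<a$ by (5), and (13) with $b=0$ holds before the deadline. For errors and $k=k_e$ it gives $V_-(0^+)=k_e-a<0$, so $\Lambda(t)<t$ for small $t$. However, $\Lambda(t)/t\to1$ as $t\to0$, because both distribution functions have logarithm asymptotic to $-1/(2t)$. So $\Lambda$ is not convex, and $\tau_-\le_cT_{k_e}$ fails.

## C Proof of Proposition 3.1

The next lemma counts sign changes, in the manner of [9]. Its case $r=0$ is related to the hazard rate comparisons in [12].

**Lemma C.1.** Let $z\le\bar z$ be collapsing thresholds that coincide on $[t_1,\infty)$. Suppose they are positive at $t_1$ and linear, possibly constant, from then until they vanish at $t_*\le\infty$. Let $q$ be the DT density for $z$. For $0\le r\le t_1$, let $\bar q_r$ be the density of the exit time for $\bar z$ when $x$ starts from 0 at time $r$. On $(t_1,t_*)$, the ratio $q/\bar q_r$ is

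1. nondecreasing if $r=0$;
2. nonincreasing if $r=t_1$;
3. quasi-concave for every $r$, meaning that its superlevel sets are intervals.

*Proof.* Both densities are smooth and positive on $(t_1,t_*)$, since they are fluxes of solutions of the heat equation through straight boundaries. By (4), drift changes their ratio only by a constant factor, so take $a=0$.

Replace $|x|$ by the absolute value of a simple random walk with space step $\delta$ and time step $\delta^2$. Round $r$ and $t_1$ up to even multiples of $\delta^2$. A Brownian path that reaches a nonincreasing threshold almost surely crosses it immediately. Donsker's theorem therefore shows that the discrete exit times converge in law as $\delta\to0$.

Fix $M>0$. At each step from time $r$ onward, list the sites of the current parity in increasing order. Assign to each site the surviving mass of the first walk minus $M$ times that of the second. We say that a list *contains* a pattern of strict signs if some subsequence has those signs.

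At time $r$, only the first entry can be negative. So the list contains neither $(+,-)$ nor $(+,-,+)$. If $r=0$, there is at most one nonzero entry, so it does not contain $(-,+)$ either.

A step of the walk splits entries into adjacent parts of the same sign and then adds adjacent parts. Neither operation creates a new alternating pattern.

Up to time $t_1$, discard absorbed mass. Since $z\le\bar z$, absorption replaces a final segment of the list by nonpositive entries. This cannot create a pattern that ends in $+$.

After $t_1$, both walks are absorbed at the same sites. At each step, add the newly absorbed entries together and keep their sum in the list, between the surviving sites and the sums recorded earlier. This again only adds adjacent entries.

The recorded sums appear in decreasing order of time. Read in increasing order of time, they therefore do not contain $(+,-,+)$. They do not contain $(+,-)$ if $r=0$, and they do not contain $(-,+)$ if $r=t_1$.

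If $q-M\bar q_r$ had one of these forbidden patterns, so would its integrals over small disjoint intervals. By convergence in law, so would the recorded sums for small $\delta$. Since $M$ is arbitrary, the lemma follows. $\square$

**Single crossing.** Let $\tau_c$ be the DT for constant threshold $c$ and drift $a$. It has the law of $c^2T_{ac}$, with density proportional to $e^{-a^2t/2}p_0(t/c^2)$. Since $L$ is convex with $L(0^+)=0$, Eqn. (10) shows that $t\psi'(t)$ decreases. Hence, for $c'\le c$, the ratio of the density of $\tau_c$ to that of $\tau_{c'}$ is nondecreasing.

Let $S$ and $S_c$ be the survival functions of $\tau$ and $\tau_c$. Suppose $S(t_1)<S_c(t_1)$. Then $c'=z(t_1)<c$. If $c'=0$, then $S$ vanishes from $t_1$ onward. Otherwise, let $\bar S$ be the survival function for the threshold $\max\{z,c'\}$. For $t_2>t_1$,

$$\frac{S(t_2)}{S(t_1)}\le\frac{\bar S(t_2)}{\bar S(t_1)}\le\frac{S_{c'}(t_2)}{S_{c'}(t_1)}\le\frac{S_c(t_2)}{S_c(t_1)}.$$

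The first inequality holds because $S\le\bar S$, with equality at $t_1$. The second follows from part 1 of Lemma C.1 for the thresholds $c'\le\max\{z,c'\}$. The third follows from the preceding paragraph. In both cases, $S<S_c$ at all times after $t_1$.

Choose $c$ so that $\mathbb E[\tau_c]=(c/a)\tanh(ac)=\mathbb E[\tau]$. There is then a finite $t_c$ such that $S\ge S_c$ before $t_c$ and $S\le S_c$ after it. For convex $\phi$,

$$\mathbb E[\phi(\tau_c)]-\mathbb E[\phi(\tau)]=\int_0^\infty\big(\phi'(t)-\phi'(t_c)\big)\big(S_c(t)-S(t)\big)\,dt\ge0. \tag{14}$$

Hence $\tau\le_LT_{ac}$.

**Matching the error rate.** The function $y\mapsto y\operatorname{artanh}y$ is strictly convex. Jensen's inequality and (5) give

$$ac\tanh(ac)=\mathbb E[Y\tanh Y]\ge k_e\tanh k_e,$$

which is a form of the Wald–Wolfowitz theorem [17]. So $ac\ge k_e$, and Proposition 2.1 yields $\tau\le_LT_{ac}\le_LT_{k_e}$.

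**Equality.** Suppose $\mathrm{CV}[\tau]=F(k_e)$. Then (14) with $\phi(t)=t^2$ forces $S=S_c$, and strict monotonicity of $F$ forces $ac=k_e$. Equality in Jensen's inequality gives $|x(\tau)|=c$ almost surely. Now $\tau$ has a positive density on $(0,\infty)$, and $|x(\tau)|=z(\tau)$ whenever $z$ is continuous at $\tau$. So $z=c$ almost everywhere, and hence everywhere. The converse is immediate. $\square$

## D Proof of Proposition 4.2

Fix $0\le k\le k_z$.

**Step 1: Reduction to piecewise linear thresholds.** We can approximate $z$ from above by positive parts of minima of finitely many nonincreasing lines. Use supporting lines at a dense set of times, and increasingly steep lines at a deadline if there is one. The approximations decrease to $z$ at every positive time except possibly the deadline.

Paths cross $z$ immediately after reaching it, and $x(\tau)\neq0$ almost surely. So the DTs and responses converge almost surely. The quantiles of $\tau_+$ then converge at their continuity points, which preserves concavity of the quantile-quantile plot. We may therefore assume that $z$ is continuous and piecewise linear.

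**Step 2: A local measure of shape.** For a smooth positive density $g$, define

$$R[g](t)=\frac1{g(t)}\int_t^\infty g,\qquad \gamma[g]=R[g]\,(\log g)'.$$

If $P$ is its distribution function and $\Lambda=P_k^{-1}\circ P$, differentiation gives

$$R[g]\,\frac{\Lambda''}{\Lambda'}=\gamma[g]-\gamma[p_k]\circ\Lambda. \tag{15}$$

Let $g$ and $h$ be positive on $[t,t_*)$ and zero afterwards. Suppose that, on this interval, $\log g$ is concave and $\log(h/g)$ is concave and nondecreasing. We claim that

$$\gamma[h](t)\ge\gamma[g](t). \tag{16}$$

Let $\alpha_h\ge\alpha_g$ be the logarithmic derivatives at $t$. We have $R[h](t)\ge R[g](t)$, which proves (16) if $\alpha_h\ge0$. If $\alpha_h<0$, write $g(t+y)=g(t)e^{\alpha_gy-C_g(y)}$, and similarly for $h$, allowing the value $C=\infty$. Then $C_h\ge C_g$, the function $C_g$ is nondecreasing, and $|\alpha_h|\le|\alpha_g|$. So

$$-\gamma[h](t)=\int_0^\infty e^{-y-C_h(y/|\alpha_h|)}dy\le\int_0^\infty e^{-y-C_g(y/|\alpha_g|)}dy=-\gamma[g](t).$$

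By Lemma A.1(a), Eqn. (16) applies to $g=p_k$ and $h=p_k(\cdot-r)$ for $0<r<t$. Thus $\gamma[p_k]$ is nonincreasing.

**Step 3: Delayed starts for a line.** Let $[t_1,t_2]$ be a linear piece of $z$, lying on the line $\ell$. By concavity $z\le\ell$ wherever $z$ is positive. Rescale so that $\ell(t)=1-bt$, and put $t_*=1/b$. In these units $k\le a$.

For $0\le r<t_*$, let $g_r$ be the probability density of the time of a correct response for threshold $\ell$, when $x$ starts from 0 at time $r$. Since $s(t)-s(v)=(t-v)/(\ell(v)\ell(t))$, Eqn. (12) gives, for $t>r$,

$$\log\frac{g_r(t)}{g_0(t)}=\text{const}-\int_0^rH\Big(\frac{\ell(v)^2}{t-v}-b\,\ell(v)\Big)\frac{dv}{\ell(v)^2}. \tag{17}$$

By Lemma A.1(c), this is nondecreasing and concave in $t$. By (13) and Lemma A.1(a), $g_0$ is log-concave.

Let $\Lambda_\ell$ be the map $\Lambda$ for $g_0$, which is convex by Proposition 4.1. Eqns. (16) and (15) give

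$$\gamma[g_r](t)\ge\gamma[g_0](t)\ge\gamma[p_k]\big(\Lambda_\ell(t)\big),\qquad r<t<t_*. \tag{18}$$

**Step 4: Choice of the delay.** Let $\tilde z$ equal $z$ up to $t_1$ and $\max\{\ell,0\}$ afterwards. Let $\tilde\tau$ be its DT. Let $\tilde P$ and $g$ be the distribution function and density of its correct DTs, and put $\tilde\Lambda=P_k^{-1}\circ\tilde P$.

Fix $t\in(t_1,t_*)$. After $t_1$, the odds of a correct response at a given time are the same for $\tilde z$ and $\ell$. So the conclusions of Lemma C.1 hold for $g/g_r$ when $0\le r\le t_1$. Parts 1 and 2 give

$$R[g_0](t)\le R[g](t)\le R[g_{t_1}](t).$$

By (12), $R[g_r](t)$ is continuous in $r$. Choose $r\in[0,t_1]$ with $R[g_r](t)=R[g](t)$. For $\rho=g/g_r$, this says that

$$\int_t^{t_*}\big(\rho(u)-\rho(t)\big)g_r(u)\,du=0.$$

If $\rho'(t)<0$, quasi-concavity would give $\rho(u)<\rho(t)$ for all $u>t$, a contradiction. So $\rho'(t)\ge0$, and therefore

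$$\gamma[g](t)\ge\gamma[g_r](t). \tag{19}$$

**Step 5: Comparison of quantile levels.** We show that $\tilde\Lambda(t)\ge\Lambda_\ell(t)$. Apply both thresholds to the same path, so that $\tilde\tau\le\tau_\ell$. Let $\tilde C$ and $C$ be the events that the respective responses are correct. Let $\nu$ be the first zero of $x$ after $\tilde\tau$, and let $B=\{\nu<\tau_\ell\}$. Outside $B$, the two responses agree.

Put $\Sigma=\mathbb P(\tau_\ell>t\mid C)=\int_t^\infty g_0$. By (17), $g_v/g_0$ is nondecreasing for every $v<t_*$, so $\int_t^\infty g_v\ge\Sigma$. The strong Markov property at $\nu$ gives

$$\mathbb P(\tau_\ell>t,\,C,\,B)\ge\Sigma\,\mathbb P(C,B).$$

Subtract this from $\mathbb P(\tau_\ell>t,\,C)=\Sigma\,\mathbb P(C)$. If $\tilde\tau>t$, then $\tau_\ell=\tilde\tau$ and $B$ does not occur. Hence

$$\mathbb P(\tilde\tau>t,\,\tilde C)\le\mathbb P(\tau_\ell>t,\,C,\,B^c)\le\Sigma\,\mathbb P(C,B^c)\le\Sigma\,\mathbb P(\tilde C),$$

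which is the required inequality.

Combining it with (18), (19) and the monotonicity of $\gamma[p_k]$, we obtain $\gamma[g](t)\ge\gamma[p_k](\tilde\Lambda(t))$. By (15), $\tilde\Lambda$ is convex on $(t_1,t_*)$.

**Step 6: Return to the original threshold.** By (4),

$$1-2\,\mathrm{ER}=\mathbb E^0\big[\,|\sinh(ax(\tau))|\,e^{-a^2\tau/2}\big].$$

Under $\mathbb E^0$, the process $|\sinh(ax(t))|e^{-a^2t/2}$ is a submartingale, and it is bounded up to $\tilde\tau$. Since $z\le\tilde z$, optional stopping shows that $z$ is no more accurate than $\tilde z$.

Let $P$ be the distribution function of $\tau_+$ and $\Lambda=P_k^{-1}\circ P$. The thresholds $z$ and $\tilde z$ agree up to $t_2$. So $P=\theta\tilde P$ on $[0,t_2]$, where $\theta\ge1$ is the ratio of their accuracies. By (11), the function

$$\Lambda=P_k^{-1}\circ(\theta P_k)\circ\tilde\Lambda$$

is convex and strictly increasing on $(t_1,t_2)$.

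It remains to consider a corner $t_2$ with $z(t_2)>0$. The function $\Lambda$ is continuous there, because $\tau$ has no atoms. Moreover,

$$\mathbb P(t_2<\tau\le t_2+\epsilon)\ge\mathbb P(t_2<\tilde\tau\le t_2+\epsilon).$$

On both events, the fraction of correct responses tends to $1/(1+e^{-2az(t_2)})$ as $\epsilon\to0$. The right derivative of $P$ at $t_2$ is therefore at least $\theta g(t_2)$, which is its left derivative. So $\Lambda$ is convex across every corner, and $\tau_+\le_cT_k$.

Eqn. (7) now follows from Proposition 2.1 and $k_e\le k_z$. $\square$

## E Proof of Proposition 4.3

Let $U=\inf\{u\ge0:|x(1+u)|\ge\epsilon\}$. As $N\to\infty$, almost surely $\tau\to1+U$ and the response converges to the sign of $x(1+U)$. Since $\tau\le1+U$, all moments converge, both unconditionally and conditioned on the response.

We have $U=0$ unless $|x(1)|<\epsilon$. The density of $x(1)$ is continuous and positive at 0. Integrate over $x(1)\in(-\epsilon,\epsilon)$, and rescale space by $\epsilon$ and time by $\epsilon^2$. The rescaled drift $a\epsilon$ tends to zero, so

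$$\mathbb E\big[U^j;\ \pm x(1+U)>0\big]\sim c_j\,\epsilon^{2j+1},\qquad c_j>0,\quad j=1,2,3.$$

The error rate tends to $\mathbb P(x(1)<0)=\Phi(-a)$, so both responses keep positive probability. For each of the three distributions, the variance is thus asymptotic to a positive multiple of $\epsilon^5$, and the third central moment to a positive multiple of $\epsilon^7$. Each skewness grows like $\epsilon^{-1/2}$. $\square$
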